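\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bI}{\mathbf I}\newcommand{\bP}{\mathbf P}
\newcommand{\bV}{\mathbf V}\newcommand{\bU}{\mathbf U}\newcommand{\bG}{\mathbf G}
\newcommand{\bA}{\mathbf A}\newcommand{\bD}{\mathbf D}\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bF}{\mathbf F}\newcommand{\bN}{\mathbf N}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bg}{\mathbf g}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
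\newcommand{\bw}{\mathbf w}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bSig}{\mathbf\Sigma}\newcommand{\bTh}{\mathbf\Theta}
\newcommand{\bGa}{\mathbf\Gamma}\newcommand{\bXi}{\mathbf\Xi}
\newcommand{\cA}{\mathcal A}\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\bf The price of decomposition in Gaussian\\ sparse factor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable methods for sparse reduced-rank regression replace one problem with $q$ responses by a few univariate ones, and it has been unclear how much accuracy this costs. We answer the question for all procedures in which the responses and the predictors exchange at most $B$ nats, with any number of rounds and unlimited computation on either side. We assume a standard Gaussian design, Gaussian noise whose unknown covariance has spectrum in $[1-\varepsilon,1]$, bounded average signal per response, and a fixed rank $r$ dividing the sparsity $s$. If $p\ge n^6$, $s\log p\le c_0n$ and $B\ge K_0n\log(nq)$, then $n$ times the minimax squared error is of order
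\[
q+s\log p+\min\big\{\sqrt{nq}+\varepsilon n,\ nqs(\log p)/B\big\}.
\]
When the last term dominates, $p$ is superpolynomial in $n$ and $B\gg n\log(nq)$, we also find the exact constant, both for white noise and for $\varepsilon\gg\sqrt{q/n}$. In the second case a recalibrated version of sequential scaled sparse factor regression, which runs only $r$ scaled Lasso regressions, is asymptotically exactly minimax for all such budgets up to $qs(\log p)/(r\varepsilon)$. The lower bounds use no complexity conjecture. The procedure that attains them at larger budgets does not run in polynomial time.
\end{abstract}

\section{Introduction}
Association studies in genomics, marketing and finance often relate $q$ responses to $p$ predictors through only $n$ observations. A standard working model takes the coefficient matrix to have small rank $r$ and only $s$ nonzero rows. For bounded rank, the best attainable total squared prediction error is then of order $q+s\log(ep/s)$ (Bunea et al., 2012; Ma et al., 2020).

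At large scale, even forming the $p\times q$ matrix of cross products is expensive. Sequential and alternating methods can avoid it by regressing one combination of the responses at a time (Mishra et al., 2017). The most economical version is sequential scaled sparse factor regression (SESS) of Zheng et al.\ (2020). It extracts $r$ principal scores from the responses alone and regresses each on the predictors by the scaled Lasso (Belloni et al., 2011; Sun and Zhang, 2012), without knowledge of the noise covariance. Those authors ask how much accuracy this decomposition gives up. Their squared error bound is of order $n+q$ for the fitted layers and $s(n+q)$ for the coefficient estimate, and they read the gap to the optimal rate as a tradeoff between computation and accuracy for weak factors. An upper bound for one method cannot show that such a tradeoff exists. A few more regressions, chosen adaptively, might remove it.

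The available lower bounds do not decide this. Those for sparse principal components and sparse canonical correlations assume the hardness of planted clique and do not distinguish among polynomial-time methods (Berthet and Rigollet, 2013; Gao et al., 2017). The query bounds of Simchowitz et al.\ (2018) concern dense eigenvectors. Closest to us is the work on correlations between data held by two parties. Hadar et al.\ (2019) found the exact interactive risk for a scalar correlation. Sahasranand and Tyagi (2021) found the one-way cost of testing a vector against a scalar. Rahmani et al.\ (2025) and Tan and Han (2026) treat dense and sparse covariance matrices, and the preprint arXiv:2612.12417 treats the Lasso with distributed features. The near neighbor bound of Andoni et al.\ (2006) is a relative of our case $s=q=1$. To our knowledge, none of these gives the risk of reduced-rank regression, where the responses alone already carry spectral information about the factors.

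We determine that risk for procedures that pass at most $B$ nats between the responses and the predictors. All results are for a standard Gaussian design, Gaussian noise, fixed rank and $p\ge n^6$, under the conditions of Section 3. There are three contributions. First, we find the order of the minimax risk for every budget from that of SESS upward. It shows that, whenever the spectral term in the risk dominates the unrestricted rate, attaining that rate takes at least order $\min\{q,s\log p\}/\log n$ univariate regressions, however they are chosen and solved. Second, for superpolynomial $p$ and in the regime where the restriction matters, we obtain the exact asymptotic risk for white noise and for sufficiently uncertain noise covariance. The two curves have different shapes. Third, in the latter case SESS with a suitable universal penalty is exactly optimal over a range of budgets that can be polynomially wide.

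Section 2 describes the model and two procedures. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material.

\section{Split procedures for sparse factor regression}
\subsection{Model setting}
We observe $\bX\in\mathbb R^{n\times p}$ and $\bY\in\mathbb R^{n\times q}$ with
\begin{equation}
\bY=\bX\bC^*+\bE .
\end{equation}
The entries of $\bX$ are independent $N(0,1)$. The rows of $\bE$ are independent $N(\mathbf 0,\bSig)$ and independent of $\bX$. For $\varepsilon\in[0,1]$, the class $\mathcal P_\varepsilon$ consists of all $(\bC^*,\bSig)$ such that $\bC^*$ has at most $s$ nonzero rows and
\[
\rank(\bC^*)\le r,\qquad \|\bC^*\|_F^2\le q,\qquad (1-\varepsilon)\bI\preceq\bSig\preceq\bI .
\]
Thus $\varepsilon=0$ means white noise, while $\varepsilon=1$ allows every covariance of norm at most one. No eigengap or minimum signal strength is imposed. We write $\|\cdot\|_2$ for the Euclidean and operator norms.

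A \emph{split procedure with budget $B$} is a two-party protocol in the sense of Yao (1979). The response side holds $\bY$, the predictor side holds $\bX$, and they share randomness. They exchange at most $B/\log 2$ bits in any number of rounds, and then the response side outputs $\wh\bC$. Local computation is unrestricted. Our object is
\begin{equation}
R(B)=\inf_{\text{budget }B}\ \sup_{\mathcal P_\varepsilon}\ n\,\EE\|\wh\bC-\bC^*\|_F^2 ,
\end{equation}
which is $n$ times the minimax excess error of out-of-sample prediction. It will be expressed through
\begin{equation}
h=s\log p,\qquad \Delta=\sqrt{nq}+\varepsilon n,\qquad T=nqh/B .
\end{equation}

A \emph{call} is an exchange of $O(n\log n)$ bits. At logarithmic precision, one call suffices to send a pseudo-response, regress it on $\bX$ by any method with any amount of tuning, and return the fitted values and $O(n/\log p)$ coefficients. One call also suffices for a product $\bX^\top\bY\bv$ or $\bY^\top\bX\bu$. Sequential, alternating and power-type algorithms are therefore split procedures, with budget proportional to their number of such steps, initialization included.

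\subsection{Estimation by principal scores}
Our first procedure is SESS with $r$ layers. Let $\wh\bv_1,\dots,\wh\bv_r$ be the leading unit eigenvectors of $\bY^\top\bY$, and put $\wh\bC=\sum_k\wh\bu_k\wh\bv_k^\top$ with
\begin{equation}\label{sess}
\wh\bu_k\in\arg\min_{\bu}\big\{n^{-1/2}\|\bY\wh\bv_k-\bX\bu\|_2+\omega_0\|\bu\|_1\big\},\qquad \omega_0=4\sqrt{(\log p)/n}.
\end{equation}
This is the scaled Lasso with its scale parameter minimized out. Only the $\lfloor n/\log p\rfloor$ largest entries of each $\wh\bu_k$ are kept and returned. The penalty differs from the value $\omega_0=1$ suggested by Zheng et al.\ (2020). For columns of norm $\sqrt n$, that value makes $\bu=\mathbf 0$ a minimizer by the triangle inequality.

The second procedure spends a larger budget on many scores, each described coarsely. It combines a random projection with a random codebook, as Sahasranand and Tyagi (2021) do for testing, and uses a penalty of the type of Foster and George (1994).

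\medskip\noindent\textbf{Algorithm 1} (Compressed principal scores). The inputs are an integer $m\le\lceil h\rceil$, a number $\eta\in(0,1]$, and two quantities computed from $\bY$: a matrix $\wh\bV\in\mathbb R^{q\times d}$ with orthonormal columns and a level $\sigma$ determined by $d$.
\begin{enumerate}
\item The response side sends $d$, draws a standard Gaussian $d\times m$ matrix $\bG_0$, and sets $\bA=m^{-1/2}\wh\bV\bG_0$.
\item It sends a rounded best rank $r$ approximation $\bF$ of $\bY\bA$. By Lemma \ref{channel}, it also delivers $(\bY\bA-\bF)/\sigma+\bG$, where $\bG$ is an independent standard Gaussian matrix. The predictor side now has $\bZ=\bY\bA+\sigma\bG$.
\item Among matrices of rank at most $r$ with at most $s$ nonzero rows, the predictor side finds a minimizer $\wh\bTh$ of
\[
\|\bZ-\bX\bTh\|_F^2+2(1+\eta)\sigma^2(\log p)\cdot\#\{\text{nonzero rows of }\bTh\}.
\]
\item It returns $\wh\bU$ and $\bX\wh\bU$, where $\wh\bU$ is supported on the nonzero rows of $\wh\bTh$ and $\bX\wh\bU$ is an orthonormal basis of the column space of $\bX\wh\bTh$. The output is $\wh\bC=\wh\bU(\bX\wh\bU)^\top\bY$, or zero if $d=0$.
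\end{enumerate}

\section{Theoretical properties}
We use three conditions. Constants may depend on $r$, and limits are taken as $n\to\infty$.

\begin{condition}\label{c1}
The rank bound $r$ is fixed, $q\ge r$, $s$ is a multiple of $r$, $p\ge n^6$, and $h\le c_0n$ for a sufficiently small constant $c_0$.
\end{condition}
\begin{condition}\label{c2}
$B\ge K_0\,n\log(nq)$ for a sufficiently large constant $K_0$.
\end{condition}
\begin{condition}\label{c3}
$\log n=o(\log p)$, $n\log(nq)=o(B)$, and $q+h=o(\min\{\Delta,T\})$.
\end{condition}

Condition \ref{c1} describes an ultra-high dimensional problem and puts no upper bound on $q$. Condition \ref{c2} says that the budget is large enough to run SESS. Condition \ref{c3} is needed only for exact constants. Its last part singles out the regime where splitting costs more than a constant factor, and it implies $q+h=o(n)$, $B=o(nq)$ and $q/\log n\to\infty$.

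\begin{proposition}[Accuracy of SESS]\label{p1}
Suppose that Conditions \ref{c1} and \ref{c2} hold and $q\ge\log n$. For large $n$, SESS is a split procedure with budget $B$, and with probability $1-O(1/n)$, uniformly on $\mathcal P_\varepsilon$,
\[
\sqrt n\,\|\wh\bC-\bC^*\|_F\le\sqrt{r\varepsilon n}+C\big(q+h+\sqrt{nq}\big)^{1/2}.
\]
\end{proposition}

The procedure uses neither $s$ nor $\bSig$. The terms $\varepsilon n$ and $\sqrt{nq}$ come from layers too weak to appear among the leading principal components. The next result is the core of the paper. It shows that further interaction does not find such layers until the budget is large.

\begin{proposition}[Layers that cannot be located]\label{p2}
Suppose that Conditions \ref{c1} and \ref{c2} hold, $q=o(n)$ and $B\le nq$. Let $a_0=1$ if $\log n=o(\log p)$, and $a_0=1/40$ otherwise. Let $\rho=\rho_n\ge0$ satisfy one of the following.
\begin{enumerate}
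\item[(a)] $\rho^2\le\varepsilon$, $\limsup\rho<1$, and $\limsup rn\rho^2/T<a_0$.
\item[(b)] $\rho^2\sqrt{n/q}\to\beta\in[0,1)$, and $\limsup rn\rho^2/T<a_0(1-\beta)^2$.
\end{enumerate}
Then $R(B)\ge(1-o(1))\,rn\rho^2$.
\end{proposition}

Here $rn\rho^2$ is the loss of the zero estimator on the instances used in the proof. The obstruction has two parts. The predictor side cannot say anything useful until it has learned about $h/\rho^2$ nats on the relevant combinations of the responses. The response side does not know these combinations, so each receives only a fraction $1/q$ of what it sends. In case (b) the spectrum of $\bY$ gives a hint that raises the fraction to $1/\{q(1-\beta)^2\}$.

\begin{theorem}[Minimax rate at every budget]\label{t1}
Under Conditions \ref{c1} and \ref{c2}, for large $n$ and all $\varepsilon\in[0,1]$,
\[
R(B)\ \asymp\ q+s\log p+\min\Big\{\sqrt{nq}+\varepsilon n,\ \frac{nqs\log p}{B}\Big\}.
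\]
The rate is attained by SESS or by Algorithm 1.
\end{theorem}

The first two terms are the unrestricted minimax rate, so the third is the price of decomposition. It is absorbed by the first when $q\gtrsim n$. Both procedures use a single round trip, so further rounds never improve the rate.

\begin{corollary}[Number of univariate regressions]\label{cor}
Suppose that Condition \ref{c1} holds and $q+h=o(\Delta)$. If a procedure makes $L\ge1$ calls and has risk $O(q+h)$ on $\mathcal P_\varepsilon$, then $L\gtrsim\min\{q,s\log p\}/\log n$.
\end{corollary}

\begin{theorem}[Exact price of decomposition]\label{t2}
Suppose that Conditions \ref{c1}--\ref{c3} hold.
\begin{enumerate}
\item[(a)] If $\varepsilon\sqrt{n/q}\to\infty$, then
\[
R(B)=(1+o(1))\min\{r\varepsilon n,\ T\}.
\]
SESS attains this risk whenever $B\le qs(\log p)/(r\varepsilon)$.
\item[(b)] If $\varepsilon=0$, then $R(B)=(1+o(1))\,\Pi$, where $\Pi$ is the root in $(0,r\sqrt{nq})$ of
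\[
\Pi=T\Big(1-\frac{\Pi}{r\sqrt{nq}}\Big)^2,\qquad\text{that is,}\qquad
\Pi=\frac{4T}{\big\{1+\sqrt{1+4T/(r\sqrt{nq})}\big\}^2}.
\]
\end{enumerate}
\end{theorem}

In part (a) the risk is flat in the budget and then decreases like $1/B$. For example, take $\varepsilon=1/2$ and $q\asymp h\asymp n^{3/4}$ with superpolynomial $p$. The unrestricted rate is $n^{3/4}$, and SESS has risk asymptotic to $rn/2$. No procedure with $o(\sqrt n/\log n)$ calls improves on SESS by even one percent, even if each call solves a best subset problem.

In part (b) there is no corner. At $T=r\sqrt{nq}$, for instance, the risk is about $0.38\,T$. The optimal procedure sends scores of principal components at the upper edge of the noise spectrum. None of them separates from the bulk, but together they carry more than their share of a weak factor. Part (a) shows that an uncertain noise covariance removes this gain.

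The least favorable layers have $\|\bX\bC^*\|_F^2$ of order at most $n$. They are the weak factors for which Zheng et al.\ (2020) anticipated a tradeoff, and they lie outside the strong factor assumption of that paper.

\section{Discussion}
In the Gaussian model above, the tradeoff behind SESS is a property of the problem and not of one algorithm. Several restrictions remain. The lower bounds count the information exchanged between $\bX$ and $\bY$, and do not bound the running time of algorithms that combine them freely. The design is isotropic, the rank is fixed, and the exponent in $p\ge n^6$ has not been optimized. For $0<\varepsilon=O(\sqrt{q/n})$ we have only the order of the risk. Finally, SESS runs in polynomial time, but Algorithm 1 uses an exponentially large codebook and a subset search. We do not know how much of the decreasing part of the curve can be attained efficiently.

\section*{References}
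{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andoni, A., Indyk, P. and P\u{a}tra\c{s}cu, M. (2006). On the optimality of the dimensionality reduction method. \emph{FOCS}.\par
Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Ann. Probab.} 16.\par
Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98.\par
Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227.\par
Berthet, Q. and Rigollet, P. (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.\par
Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}.\par
Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.} 40.\par
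Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I.\par
Foster, D. and George, E. (1994). The risk inflation criterion for multiple regression. \emph{Ann. Statist.} 22.\par
Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45.\par
Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.\par
Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{STOC}.\par
Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56.\par
Kent, J., Ganeiber, A. and Mardia, K. (2018). A new unified approach for the simulation of a wide class of directional distributions. \emph{J. Comput. Graph. Statist.} 27.\par
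Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statist. Sinica} 30.\par
Mishra, A., Dey, D. and Chen, K. (2017). Sequential co-sparse factor regression. \emph{J. Comput. Graph. Statist.} 26.\par
Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.\par
Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.\par
Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.\par
Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.\par
Sahasranand, K. R. and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. \emph{IEEE Trans. Inform. Theory} 67.\par
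\emph{Scalable estimation and inference for feature-distributed high-dimensional data} (2026). arXiv:2612.12417.\par
Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.\par
Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. \emph{Biometrika} 99.\par
Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.\par
Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.\par
Yao, A. (1979). Some complexity questions related to distributive computing. \emph{STOC}.\par
Zheng, Z., Li, Y., Wu, J. and Wang, Y. (2020). Sequential scaled sparse factor regression. arXiv:2011.08521.\par}

\newpage
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
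\begin{center}{\large\bf Supplementary Material}\end{center}

We begin with conventions. Real numbers are sent to precision $(nq)^{-C}$. On the events used below they are bounded by $(nq)^C$, so each costs $O(\log(nq))$ nats, and rounding the final reply changes $\sqrt n\,\wh\bC$ by at most one in norm. A procedure that would exceed its budget stops and outputs zero. Every output is finally projected onto the ball $\|\bC\|_F^2\le q$. This does not increase the loss, and it ensures that events of probability $O(1/n)$ add only $O(q)$ to the risk. We write $\gamma$ for standard Gaussian measure in any dimension and $\cH^\varrho$ for the open $\varrho$-neighborhood of a set $\cH$.

Let $\bG$ be a standard Gaussian $a\times b$ matrix and $\bN$ a fixed matrix. Each of the following three bounds holds with probability at least $1-2e^{-x^2/2}$ (Gordon, 1985; Davidson and Szarek, 2001):
\begin{equation}\label{gauss}
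\begin{gathered}
\sup_{\|\bw\|_2=1}\big|\|\bG\bw\|_2-\sqrt a\big|\le\sqrt b+x,\\
\|\bN\bG\|_2\le\|\bN\|_F+\|\bN\|_2(\sqrt b+x),\qquad \|\bN\bG\|_F\le\|\bN\|_F(\sqrt b+x).
\end{gathered}
\end{equation}
Let $S$ be a set of $s$ indices containing the nonzero rows of $\bC^*$, and let $\bP_J$ project onto the span of the columns $\bX_J$. A union bound with $x=3\sqrt h$ shows that, with probability $1-O(1/n)$,
\begin{equation}\label{rip}
\|n^{-1}\bX_J^\top\bX_J-\bI\|_2\le C\sqrt{h/n},\qquad\|\bP_J\bE\|_2^2\le C(q+h)\qquad\text{for all }|J|\le2s.
\end{equation}
Let $\bP_*$ project onto the column space of $\bX\bC^*$ and put $\bM=\bP_*\bY$, which has rank at most $r$. Then, on the event \eqref{rip},
\begin{equation}\label{dec}
\bY^\top\bY=\bM^\top\bM+\bE^\top(\bI-\bP_*)\bE,\qquad\|\bM-\bX\bC^*\|_F^2\le C(q+h).
\end{equation}
The two summands in the identity are independent given $\bX$.

\subsection*{Proof of Proposition \ref{p1}}
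\emph{Step 1. Bounding the part missed by the scores.} By \eqref{gauss} and $q\ge\log n$, with probability $1-O(1/n)$ the spectrum of $\bE^\top(\bI-\bP_*)\bE$ lies in $[(1-\varepsilon)n-\zeta,\,n+\zeta]$, where $\zeta=C(\sqrt{nq}+q)$. Weyl's inequality bounds the $(r+1)$th eigenvalue of $\bY^\top\bY$ by $n+\zeta$. So every unit vector $\bw$ orthogonal to $\wh\bV=(\wh\bv_1,\dots,\wh\bv_r)$ has $\|\bM\bw\|_2^2\le\varepsilon n+2\zeta$. Since $\rank\bM\le r$, \eqref{rip} and \eqref{dec} give
\[
\sqrt n\,\|\bC^*(\bI-\wh\bV\wh\bV^\top)\|_F\le\sqrt{r\varepsilon n}+C(q+h+\sqrt{nq})^{1/2}.
\]

\emph{Step 2. Bounding the error of each regression.} Let $\bz$ be the rounded score $\bY\wh\bv_k$. Write $\bz=\bX\bb+\be$, with $\bb$ supported on $S$ and $\be$ orthogonal to $\bX_S$. With probability $1-O(1/n)$ we have $n\|\bb-\bC^*\wh\bv_k\|_2^2\le C(q+h)$ and $\|\be\|_2\le\|\bE\|_2+1\le C\sqrt{n+q}$. The vector $\be$ is a function of $(\bX_S,\bE)$ and is therefore independent of the other columns. Hence, with $\lambda_0=4\sqrt{\log p}$, the bound $\|\bX^\top\be\|_\infty\le\lambda_0\|\be\|_2/2$ holds with probability at least $1-2/p$.

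Put $\bw=\wh\bu_k-\bb$. Convexity of the norm and optimality in \eqref{sess} give
\[
-\lambda_0\|\bw\|_1/2\le\|\be-\bX\bw\|_2-\|\be\|_2\le\lambda_0(\|\bw_S\|_1-\|\bw_{S^c}\|_1),
\]
so $\|\bw\|_1\le4\sqrt s\|\bw\|_2$. By Theorem 1 of Raskutti et al.\ (2010), with probability $1-Ce^{-cn}$ all vectors satisfy $\|\bX\bw\|_2\ge\sqrt n\|\bw\|_2/4-9\sqrt{\log p}\|\bw\|_1$. For our $\bw$ and small $c_0$ this yields $\|\bX\bw\|_2\ge\sqrt n\|\bw\|_2/8$ and $\lambda_0\|\bw\|_1\le128\sqrt{h/n}\|\bX\bw\|_2$. Moreover,
\[
\|\bX\bw\|_2^2=\|\be-\bX\bw\|_2^2-\|\be\|_2^2+2\be^\top\bX\bw\le3\lambda_0\|\be\|_2\|\bw\|_1+\lambda_0^2\|\bw\|_1^2 .
\]
It follows that $n\|\bw\|_2^2\le C(h/n)\|\be\|_2^2\le C(q+h)$. Keeping the $\lfloor n/\log p\rfloor\ge s$ largest entries at most doubles the distance to $\bb$.

The claim now follows from $\wh\bC-\bC^*=\sum_k(\wh\bu_k-\bC^*\wh\bv_k)\wh\bv_k^\top-\bC^*(\bI-\wh\bV\wh\bV^\top)$. The scores and the replies cost $O(n\log(nq))$ nats. \qed

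\subsection*{Proof of Proposition \ref{p2}}
The assumptions give $q\ge B/n\to\infty$. Fix a small $\delta>0$, and set $t=s/r$, $N=\lceil B/\delta^3\rceil$ and $p_0=\lfloor p/(sN)\rfloor$.

\emph{Step 1. Choosing the prior and isolating one layer.} Take $r$ disjoint sets of predictors, called parts. Divide each part into $N$ groups, and each group into $t$ blocks of size $p_0$. In part $k$ choose a group uniformly, and then one predictor uniformly from each of its blocks. Let $\bu_k$ equal $t^{-1/2}$ on these predictors and zero elsewhere. Let $\bv_1,\dots,\bv_r$ be a uniformly random orthonormal system and put $\bC^*=\rho\sum_k\bu_k\bv_k^\top$. In case (a) take $\bSig=\bI-\rho^2\sum_k\bv_k\bv_k^\top$ and $\theta=0$. In case (b) take $\bSig=\bI$ and $\theta=\rho^2$. These parameters belong to $\mathcal P_\varepsilon$, and
\[
\|\wh\bC-\bC^*\|_F^2\ge\sum_k\|\wh\bC\bv_k-\rho\bu_k\|_2^2 .
\]

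We bound the term $k=1$; the others are identical. Condition on the randomness of the protocol, on the columns outside part 1, and on $(\bu_k,\bv_k,\bY\bv_k)$ for $k\ge2$. From now on $\bX$ denotes part 1, and $\bY$ denotes the responses restricted to the orthogonal complement of $\bv_2,\dots,\bv_r$, which has dimension $d=q-r+1$. The vector $\bv=\bv_1$ is uniform on its unit sphere, and given $\bv$ the rows of $\bY$ are independent $N(\mathbf 0,\bI+\theta\bv\bv^\top)$.

Let $I$ be the chosen group and $\bg=\bY\bv/\sqrt{1+\theta}$. Then $(\bX,I,\bg)$ is as in Lemma \ref{pred} with $\lambda=\rho/\sqrt{1+\theta}$. The pair $(\bv,\bY)$ is independent of $I$, and the law of $\bX$ given $(\bv,\bY,I)$ depends only on $(\bg,I)$.

\emph{Step 2. Checking the hypothesis of Lemma \ref{pred}.} For a small $\eta>0$, take $(K,\varrho)$ from the corresponding case of Lemma \ref{resp}. In case (a), $\varrho^2=o(K)$ and $\lambda$ is bounded away from one. In case (b), $K=o(\varrho^2)$ and $\lambda\to0$. Reading $\beta=0$ in case (a), we get in both cases
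\[
\frac{\lambda^2}{t}\Big(\sqrt K+\frac{\varrho}{\sqrt{2(1-\lambda^2)}}\Big)^2\le(1+\eta+o(1))\,\frac{rn\rho^2}{T(1-\beta)^2}\,\log p .
\]
Since $s\le n$ and $B\le n^2$, we also have $\log(t/\delta)\le\log n+O(1)$ and $\log(\delta p_0/t)\ge\log p-4\log n-O(1)$. Thus \eqref{hyp} holds for small $\eta$ and large $n$. When $a_0=1/40$, this uses $p\ge n^6$ and $(\sqrt{1/3}-\sqrt{1/6})^2>1/40$.

\emph{Step 3. Summing over transcripts.} The protocol is now deterministic and has at most $e^B$ transcripts $\tau$. The inputs producing $\tau$ form a product set $\{\bX\in\cA_\tau\}\times\{\bY\in\mathcal D_\tau\}$. For each $\bY$, the weights $w_\tau(\bY)=\gamma(\cA_\tau)1\{\bY\in\mathcal D_\tau\}$ sum to one. Those with $\gamma(\cA_\tau)<e^{-2B}$ contribute at most $e^{-B}$.

For every other $\tau$, Lemma \ref{pred} provides at least $(1-\delta)N$ groups $i$ and associated sets $\cH_{\tau,i}$. Call these pairs $(\tau,i)$ good. There are at most $Ne^B$ of them, so Lemma \ref{resp} gives
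\[
\EE\max_{(\tau,i)\text{ good}}\PP(\bg\in\cH_{\tau,i}\mid\bY)\to0,
\]
uniformly in the variables on which we conditioned.

Restrict $\wh\bC\bv_1$ to part 1 and project it onto the ball of radius $\rho$. Let $\mathcal L=\mathcal L(\tau,\bY,\bv)$ be the set of groups on which the result has norm above $\delta\rho$. Then $|\mathcal L|\le\delta^{-2}$, and $I\notin\mathcal L$ implies $\|\wh\bC\bv_1-\rho\bu_1\|_2\ge(1-\delta)\rho$. By Step 1 and the definition of $\cH_{\tau,i}$,
\begin{align*}
\PP(I\notin\mathcal L)&=\frac1N\sum_{\tau,i}\EE\big[1\{\bY\in\mathcal D_\tau,\ i\notin\mathcal L(\tau,\bY,\bv)\}\,\PP(\bX\in\cA_\tau\mid\bg,I=i)\big]\\
&\ge\frac{1-5\sqrt\delta}{N}\sum_{(\tau,i)\text{ good}}\EE\big[w_\tau(\bY)\,1\{i\notin\mathcal L(\tau,\bY,\bv),\ \bg\notin\cH_{\tau,i}\}\big]\\
&\ge(1-5\sqrt\delta)\big(1-e^{-B}-\delta-\delta^{-2}/N-o(1)\big).
\end{align*}
Sum over the $r$ layers, let $n\to\infty$, and then let $\delta\to0$. \qed

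\subsection*{Proof of Theorem \ref{t1}}
\emph{Step 1. A general bound for Algorithm 1.} By Lemma \ref{channel}, apart from an event of probability $O(1/n)$ we may take $\bG$ to be standard Gaussian and independent of $(\bX,\bY,\bA)$, provided that the norm bound in that lemma holds. We check this for each choice of $\sigma$ below. Put $\nu^2=(q+h)h/m$. Conditionally on $(\bX,\bY)$, the bounds \eqref{gauss} and \eqref{rip} and a union bound give, with probability $1-O(1/n)$,
\begin{equation}\label{noise}
\|\bP_J\bE\bA\|_2\le C\nu,\qquad\|\bP_J\bG\|_2\le C\sqrt h\qquad\text{for all }|J|\le2s.
\end{equation}
The matrix $\bD=\wh\bTh-\bC^*\bA$ has rank at most $2r$ and at most $2s$ nonzero rows. Comparing $\wh\bTh$ with $\bC^*\bA$ in the criterion gives
\begin{equation}\label{basic}
\|\bX\bD\|_F^2\le2\langle\bE\bA+\sigma\bG,\bX\bD\rangle+2(1+\eta)\sigma^2h,\quad\text{and so}\quad\|\bX\bD\|_F^2\le C(\nu^2+\sigma^2h).
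\end{equation}
Let $\wh\bP$ project onto the column space of $\bX\wh\bTh$. Apply the first bound of \eqref{gauss} to $\bG_0^\top$ restricted to the row space of $\bX\bC^*\wh\bV$, whose dimension is at most $r$. With probability at least $1-2e^{-x^2/2}$,
\begin{equation}\label{embed}
\Big(1-\frac{\sqrt r+x}{\sqrt m}\Big)\|(\bI-\wh\bP)\bX\bC^*\wh\bV\|_F\le\|(\bI-\wh\bP)\bX\bC^*\bA\|_F\le\|\bX\bD\|_F .
\end{equation}
Finally, $\bX\wh\bC=\wh\bP\bY$ and $\rank\wh\bP\le r$, so \eqref{rip} gives
\begin{equation}\label{refit}
n\|\wh\bC-\bC^*\|_F^2\le(1+C\sqrt{h/n})\,\|(\bI-\wh\bP)\bX\bC^*\|_F^2+C(q+h).
\end{equation}

\emph{Step 2. The upper bound.} Take $\wh\bV=\bI$, $m=\lceil h\rceil\ge6\log n$, $\eta=1$, $\sigma^2=4nq/B$ and $x=2\sqrt{\log n}$. Then $x/\sqrt m<0.82$. With probability $1-O(1/n)$ we have $\|\bY\bA-\bF\|_F\le\|\bE\bA\|_F+1\le2\sqrt{nq}$. So Lemma \ref{channel} applies with $B_0=B/2$, and the total cost is at most $B$ by Condition \ref{c2}. By \eqref{basic}--\eqref{refit}, the loss is at most $C(q+h+T)$ with probability $1-O(1/n)$.

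If $q<\log n$, then $T\le h$ and we are done. Otherwise Proposition \ref{p1} supplies the alternative bound $C(q+h+\Delta)$ with the same probability.

\emph{Step 3. The lower bound.} The bound $R(B)\ge c(q+h)$ holds for unrestricted estimators by Fano's inequality. Indeed, for $\bSig=\bI$ the Kullback--Leibler divergence is $n\|\bC-\bC'\|_F^2/2$. Use a Varshamov--Gilbert packing of matrices with one nonzero row and squared norm $cq/n$, and a packing of matrices with one nonzero $s$-sparse column and squared norm $ch/n$.

Suppose that the claimed bound fails along a sequence. Then $q+h=o(\min\{\Delta,T\})$ along it, so $q=o(n)$ and $B=o(nq)$. Apply Proposition \ref{p2}(a) with $n\rho^2=\min\{\varepsilon n/2,\,T/(50r)\}$. Along a further subsequence, apply Proposition \ref{p2}(b) with $n\rho^2=\min\{\sqrt{nq}/2,\,T/(200r)\}$. Together they give $R(B)\ge c\min\{\Delta,T\}$, a contradiction. \qed

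\subsection*{Proof of Corollary \ref{cor}}
Here $q=o(n)$, so the procedure has a budget $B=O(Ln\log n)$ that may be taken to satisfy Condition \ref{c2}. Theorem \ref{t1} forces $T=O(q+h)$. That is, $B\gtrsim nqh/(q+h)\ge n\min\{q,h\}/2$. \qed

\subsection*{Proof of Theorem \ref{t2}}
Fix a small $\eta>0$, which will tend to zero at the end. In part (b), pass to a subsequence along which $\Pi/(r\sqrt{nq})\to\beta\in[0,1]$. In both parts the claimed risk is of order $\min\{\Delta,T\}$.

\emph{Step 1. The lower bounds.} Apply Proposition \ref{p2} with $a_0=1$. For part (a), take $rn\rho^2=(1-\eta)\min\{r\varepsilon n,T\}$. For part (b), take $rn\rho^2=(1-\eta)\Pi$. Then $\rho^2\sqrt{n/q}\to(1-\eta)\beta$ and $rn\rho^2/T\to(1-\eta)(1-\beta)^2<\{1-(1-\eta)\beta\}^2$, as required.

\emph{Step 2. Reduction to bounds in probability.} In part (a), Proposition \ref{p1} shows that SESS has risk at most $(1+o(1))r\varepsilon n$. For the remaining bounds we use Algorithm 1 with $\sigma^2=(1+\eta)nd/(2B)$. By Condition \ref{c3} we can choose $m\to\infty$ with $m=o(h)$ and $\nu^2=o(\min\{\Delta,T\})$. Since $q=o(n)$, we have $\|\bE\wh\bV\|_F^2\le d\|\bE\|_2^2\le(1+o_P(1))nd$, and the same bound holds for $\|\bY\bA-\bF\|_F^2$. So the algorithm can be run at cost $B/(1+\eta)+o(B)$, failing with probability $o(1)$.

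Spend a further $\eta B/4$ on a pilot estimate from Theorem \ref{t1}. With probability $1-O(1/n)$, $\bC^*$ lies in the ball of squared radius $C_\eta\min\{\Delta,T\}/n$ around the pilot. Project the output onto this ball. It then suffices to bound the loss of Algorithm 1 with probability tending to one, uniformly on $\mathcal P_\varepsilon$. The statements below are meant in this sense.

\emph{Step 3. The exact error of the subset search.} We show that if $d/q$ is bounded away from zero, then
\begin{equation}\label{sharp}
\|(\bI-\wh\bP)\bX\bC^*\wh\bV\|_F^2\le\{(1+\eta)^2+o(1)\}\,(d/q)\,T .
\end{equation}
In this case $\nu^2=o(\sigma^2h)$. Rescale so that $\sigma=1$, and write $\bN=\bE\bA+\bG$. Let $J$ be the set of nonzero rows of $\wh\bTh$ outside $S$, and put $\phi=\sqrt{2|J|\log p}$. Split $\bD=\bD_1+\bD_2$ into its rows in $S$ and in $J$, and put $z=\|\bX\bD_2\|_F$. By \eqref{basic}, \eqref{rip} and $h=o(n)$, both $\|\bX\bD_1\|_F$ and $z$ are $O(\sqrt h)$, and $\langle\bX\bD_1,\bX\bD_2\rangle=o(h)$.

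Since $s+m=o(h)$, we have $\|\bP_S\bN\|_2=o(\sqrt h)$, and so $\langle\bN,\bX\bD_1\rangle=o(h)$. For a fixed $J$, the Euclidean norm of the top $r$ singular values of $\bP_J\bG$ is a 1-Lipschitz function of $\bG$ with mean at most $\sqrt r(\sqrt s+\sqrt m)$. By Gaussian concentration and a union bound, it exceeds its mean by at most $(2|J|\log p+4\log n)^{1/2}$, simultaneously for all $|J|\le s$. As $\rank\bD_2\le r$, this and \eqref{noise} give $\langle\bN,\bX\bD_2\rangle\le\phi z+o(h)$.

The matrix $\wh\bTh-\bD_2$ is feasible, and comparing $\wh\bTh$ with it gives
\[
z^2+(1+\eta)\phi^2\le2\langle\bN-\bX\bD_1,\bX\bD_2\rangle\le2\phi z+o(h).
\]
Thus $(z-\phi)^2+\eta\phi^2=o(h)$, and hence $\langle\bN,\bX\bD\rangle\le o(h)$. Undoing the rescaling, the first part of \eqref{basic} gives $\|\bX\bD\|_F^2\le\{2(1+\eta)+o(1)\}\sigma^2h$. With \eqref{embed} this proves \eqref{sharp}.

For $\wh\bV=\bI$, \eqref{sharp} and \eqref{refit} bound the loss by $\{(1+\eta)^2+o(1)\}T$. This completes part (a). It also settles part (b) when $\beta=0$, since then $\Pi/T\to1$.

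\emph{Step 4. White noise with $0<\beta<1$.} Let $\wh\bV$ consist of the eigenvectors of $\bY^\top\bY$ with eigenvalues at least $n+x\sqrt{nq}$, where $x$ is chosen below. Write $\bM^\top\bM=\sqrt{nq}\,\bV\diag(b_k)\bV^\top$, where $\bV$ has $r$ orthonormal columns. By \eqref{dec}, Lemma \ref{spec} applies conditionally on $(\bX,\bM)$, in dimension $q$, with $\wh\bV\wh\bV^\top=\bP_{\ge x}$. Let $y_k\sqrt{nq}$ be the squared norm of the $k$th column of $\bN_0=(\bI-\wh\bP)\bM\bV$. Then
\begin{equation}\label{yk}
y_k\le b_k,\quad\|(\bI-\wh\bP)\bM\|_F^2=\sqrt{nq}\sum_ky_k,\quad\|(\bI-\wh\bP)\bM\wh\bV\|_F^2=\tr(\bN_0\bV^\top\bP_{\ge x}\bV\bN_0^\top).
\end{equation}
By \eqref{dec}, replacing $\bM$ by $\bX\bC^*$ changes these Frobenius norms by $o((nq)^{1/4})$.

The function $\psi(y)=y/(1-y)^2$ is convex on $[0,1)$, and $T/\sqrt{nq}\to r\psi(\beta)$. Put $\Lambda=\psi'(\beta)$, so that $\psi(\beta)\le\Lambda\beta$. Take $x<2$ from Lemma \ref{spec}(i). That lemma, \eqref{sharp} and \eqref{yk} give
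\[
\sum_ky_k\min\{\Lambda,(1-y_k)_+^{-2}\}\le(1+C\eta)\,r\psi(\beta).
\]
Each summand is at least $\psi(\beta)+\Lambda(y_k-\beta)$, because both $\Lambda y$ and $\psi(y)$ lie above this tangent line. Hence $\sum_ky_k\le(1+C\eta)r\beta$. By \eqref{refit}, the loss is at most $(1+C\eta+o(1))\Pi$.

\emph{Step 5. White noise with $\beta=1$.} Use the same construction with $x>2$ from Lemma \ref{spec}(ii). Now $d\le r$, so $\sigma^2\le1$. By \eqref{basic} and \eqref{embed}, the last quantity in \eqref{yk} is $o(\sqrt{nq})$. The lemma then shows that the $y_k$ with $b_k>1+\eta$ sum to $o(1)(1+\sum_ky_k)$. The others are at most $1+\eta$. So the loss is at most $(1+\eta+o(1))r\sqrt{nq}=(1+\eta+o(1))\Pi$. \qed

\subsection*{Lemmas and their proofs}
The first lemma is a soft covering statement in the sense of Wyner (1975). Its truncation over subsets is in the spirit of Mossel et al.\ (2022).

\begin{lemma}[Predictor side]\label{pred}
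Let the columns of a standard Gaussian matrix $\bX$ with $n$ rows form $N$ groups, each with $t$ blocks of size $p_0$. Choose a group $I$ uniformly, and columns $\bx_1,\dots,\bx_t$ uniformly from its blocks. Put $\bg=\lambda t^{-1/2}\sum_l\bx_l+\sqrt{1-\lambda^2}\,\bxi$, where $0\le\lambda<1$ and $\bxi$ is independent standard Gaussian. Suppose that $0<\delta<1/25$ and $K,\varrho>0$ satisfy
\begin{equation}\label{hyp}
\frac{\lambda}{\sqrt t}\Big(\sqrt K+\frac{\varrho}{\sqrt{2(1-\lambda^2)}}\Big)+\sqrt{\log(t/\delta)}\le\sqrt{\log(\delta p_0/t)}.
\end{equation}
If $\gamma(\cA)\ge\exp(-2\delta^3N)$, then for at least $(1-\delta)N$ groups $i$ the set
\[
\cH_i=\big\{\by:\PP(\bX\in\cA\mid\bg=\by,I=i)<(1-5\sqrt\delta)\gamma(\cA)\big\}
\]
satisfies $\gamma(\cH_i^\varrho)\le e^{-K}$.
\end{lemma}

\begin{proof}
Condition $\gamma$ on $\cA$. The groups are independent under $\gamma$, so the divergences of their conditional laws from $\gamma$ sum to at most $\log(1/\gamma(\cA))\le2\delta^3N$. By the inequalities of Markov and Pinsker, at least $(1-\delta)N$ of these laws are within total variation distance $\delta$ of $\gamma$. Fix such a group $i$, and suppose that $\cF=\cH_i^\varrho$ has $\gamma(\cF)>e^{-K}$.

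Draw $\by_0$ from $\gamma$ conditioned on $\cF$, and choose $\by\in\cH_i$ within distance $\varrho$ of it. The choice can be made measurably because $\cH_i$ is open. Let $\PP'$ be the law obtained by drawing $\bX$ and the chosen columns given $\bg=\by$ and $I=i$. For $U\subseteq\{1,\dots,t\}$, let $f_U$ be the density of $\bx_U=(\bx_l)_{l\in U}$ under $\PP'$ with respect to $\gamma$, and let $f=f_{\{1,\dots,t\}}$. The density of $\bX$ under $\PP'$ is the average $\ell$ of $f$ over the $p_0^t$ possible tuples in group $i$. We show that $\ell$ is close to one.

We use an elementary fact, familiar from Bun and Steinke (2016). If $\EE_Q(dP/dQ)^{1+a}\le e^{a(1+a)c^2}$ for all $a>0$, then every event $\cE$ satisfies
\begin{equation}\label{renyi}
\sqrt{\log(1/P(\cE))}\ge\sqrt{\log(1/Q(\cE))}-c .
\end{equation}
Indeed, H\"older's inequality gives $P(\cE)\le e^{ac^2}Q(\cE)^{a/(1+a)}$, and one optimizes over $a$.

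Let $U$ be nonempty and $\lambda_U=\lambda\sqrt{|U|/t}$. If we conditioned on $\bg=\by_0$ instead of $\bg=\by$, the density of $\bx_U$ would be $\EE[1_\cF(\bg)/\gamma(\cF)\mid\bx_U]$. Nelson's (1973) inequality states that conditional expectation between standard Gaussian vectors with correlation $\lambda_U$ is a contraction from $L^{1+a\lambda_U^2}$ to $L^{1+a}$. So this density has $L^{1+a}$ norm at most $e^{a\lambda_U^2K}$, and \eqref{renyi} applies with $c=\lambda_U\sqrt K$.

Passing from $\by_0$ to $\by$ shifts the conditional mean of $\bx_U$ by at most $\lambda_U\varrho$, while its conditional covariance is at least $(1-\lambda^2)\bI$. So \eqref{renyi} applies again, to the two joint laws of $(\by_0,\bx_U)$, with $c=\lambda_U\varrho/\sqrt{2(1-\lambda^2)}$.

Put $\kappa=\log(\delta p_0/t)$. The event $\{f_U>e^{\kappa|U|}\}$ has Gaussian measure at most $e^{-\kappa|U|}$. By the two applications of \eqref{renyi} and by \eqref{hyp}, its $\PP'$-probability is at most $(\delta/t)^{|U|}$. The union of these events therefore has $\PP'$-probability at most $(1+\delta/t)^t-1\le2\delta$.

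Let $\tilde f$ be $f$ set to zero on this union, and let $\tilde\ell\le\ell$ be its average over tuples. Then $\EE_\gamma\tilde\ell\ge1-2\delta$. Disjoint tuples are independent under $\gamma$. For tuples $\bx,\bx'$ that share exactly the positions in $U\ne\emptyset$,
\[
\EE_\gamma\tilde f(\bx)\tilde f(\bx')\le\EE_\gamma\tilde f(\bx)f_U(\bx_U)\le e^{\kappa|U|}.
\]
Such pairs make up a fraction at most $p_0^{-|U|}$ of all pairs. Hence $\operatorname{Var}_\gamma\tilde\ell\le(1+e^\kappa/p_0)^t-1\le2\delta$, and $\EE_\gamma\min\{\ell,1\}\ge1-2\delta-\sqrt{2\delta}$.

Since $\ell$ depends only on group $i$, the choice of $i$ gives
\[
\PP'(\bX\in\cA)/\gamma(\cA)=\EE_\gamma[\ell\mid\cA]\ge1-3\delta-\sqrt{2\delta}\ge1-5\sqrt\delta .
\]
This contradicts $\by\in\cH_i$.
\end{proof}

\begin{lemma}[Response side]\label{resp}
Suppose that $d\to\infty$, $d=o(n)$ and $n=o(B)$, and fix $\eta>0$. Let $\bv$ be uniform on the unit sphere of $\mathbb R^d$. Given $\bv$, let $\bY$ have $n$ independent $N(\mathbf 0,\bI+\theta\bv\bv^\top)$ rows, and put $\bg=\bY\bv/\sqrt{1+\theta}$. Consider either of the following cases.
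\begin{enumerate}
\item[(a)] $\theta=0$, $K=(1+\eta)B/d$ and $\varrho^2=\sqrt{nB}/d$.
\item[(b)] $\theta\sqrt{n/d}\to\beta\in[0,1)$, $K=\sqrt{B/d}$ and $\varrho^2=2(1+\eta)B/\{d(1-\beta)^2\}$.
\end{enumerate}
For any family of at most $e^{(1+o(1))B}$ Borel sets $\cH\subseteq\mathbb R^n$ with $\gamma(\cH^\varrho)\le e^{-K}$, we have $\max_\cH\PP(\bg\in\cH\mid\bY)\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $\alpha>0$. We show that, outside one event of vanishing probability, each $\cH$ has $\PP(\bg\in\cH\mid\bY)>\alpha$ with probability at most $e^{-(1+c)B}$, for some $c>0$. A union bound then gives the result.

\emph{Case (a).} Here $\bY$ is standard Gaussian and independent of $\bv$, and $\|\bY\|_2\le2\sqrt n$ with probability tending to one. Let $\cE$ be the event that this bound holds and $\PP(\bY\bv\in\cH\mid\bY)>\alpha$. Since $d\varrho^2/n\to\infty$, concentration on the sphere gives $\PP(\bY\bv\in\cH^\varrho\mid\bY)\ge1-o(1)$ on $\cE$.

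Choose $\eta'>0$ with $(1-\eta')(1+\eta)>1$, and let $\bw_1,\dots,\bw_d$ be an independent uniformly random orthonormal basis. On $\cE$, Markov's inequality shows that with conditional probability at least $1/2$, at least $(1-\eta')d$ of the vectors $\bY\bw_j$ lie in $\cH^\varrho$. Unconditionally these vectors are independent standard Gaussian. Therefore $\PP(\cE)\le2^{d+1}e^{-(1-\eta')(1+\eta)B}$, which suffices because $d=o(B)$.

\emph{Case (b).} Write $\bY=\bQ\bW^{1/2}$ with $\bW=\bY^\top\bY$. By rotation invariance, $\bQ$ has the uniform law $\mu$ on $n\times d$ matrices with orthonormal columns and is independent of $(\bv,\bW)$.

We first control the law of $\bv$ given $\bW$. With $\theta'=\theta/(1+\theta)$, its density is proportional to $\exp(\theta'\bv^\top\bW\bv/2)$. Choose $\zeta$ so that $\bGa=(\zeta\bI-\theta'\bW)^{-1}$ is positive definite with trace one. We claim that
\begin{equation}\label{post}
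\|\bW\|_2=(1+o_P(1))n,\qquad\|\bGa\|_2\le\frac{1+o_P(1)}{d(1-\beta)^2}.
\end{equation}
The matrix $\bXi'=(\bW-n\bI)/\sqrt{nd}$ differs by $o_P(1)$ in operator norm from $\bXi+\beta\bv\bv^\top$, with $\bXi$ as in Lemma \ref{spec}. By that lemma and its proof, $\|\bXi'\|_2\le2+o_P(1)$ and the spectral distribution of $\bXi'$ tends to the semicircle law. This gives the first claim. If $\beta=0$, the eigenvalues of $\bGa^{-1}$ differ by $o_P(d)$ and the largest is at least $d$, which gives the second. If $\beta>0$, then $\bGa=(1+o(1))(\beta d)^{-1}(x\bI-\bXi')^{-1}$ for some $x$. The Stieltjes transform of the semicircle law decreases on $(2,\infty)$ and equals $\beta$ at $\beta+1/\beta$. So $\tr\bGa=1$ forces $x\to\beta+1/\beta$, and \eqref{post} follows from $\beta(\beta+1/\beta-2)=(1-\beta)^2$.

Next we use the envelope of Kent et al.\ (2018). Let $\bxi\sim N(\mathbf 0,\bGa)$ and $\varphi(\bv)=\bv^\top\bGa^{-1}\bv$. On the sphere, $\bv$ given $\bW$ has density proportional to $e^{-\varphi/2}$, and $\bxi/\|\bxi\|_2$ has density proportional to $\varphi^{-d/2}$. Their ratio is proportional to $(\varphi/d)^{d/2}e^{-(\varphi-d)/2}\le1$. Under \eqref{post}, Chebyshev's inequality gives $\|\bxi\|_2^2=1+O_P(d^{-1/2})$ and $\varphi(\bxi/\|\bxi\|_2)=d+O_P(\sqrt d)$. So the last expression has mean bounded away from zero under the second law. Hence the law of $\bv$ given $\bW$ is at most a constant times the law of $\bxi/\|\bxi\|_2$.

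Write $\bg=\bQ\ba$ with $\ba=\bW^{1/2}\bv/\sqrt{1+\theta}$, and let $\chi$ be an independent $\chi_n$ variable. Unconditionally $\|\ba\|_2$ also has the $\chi_n$ law, so $\|\ba\|_2-\chi=O_P(1)$, while $\varrho\to\infty$. Discarding an event of vanishing probability, fix $\bW$ for which \eqref{post} holds with nonrandom $o(1)$ terms and $\|\ba\|_2-\chi=o(\varrho)$ in conditional probability.

Put $D^2=(2+\eta)B/n$, so that $D\to\infty$. If $\|\bQ-\bQ'\|_F\le D$, then $\|\bQ-\bQ'\|_2\le2$ and Gaussian concentration give
\[
\|(\bQ-\bQ')\bW^{1/2}\bxi\|_2\le(\|\bW\|_2\|\bGa\|_2)^{1/2}\{D+O_P(1)\}\le\Big\{\Big(\frac{2+\eta}{2+2\eta}\Big)^{1/2}+o_P(1)\Big\}\varrho .
\]
By the envelope, it follows that, uniformly over such fixed pairs $\bQ,\bQ'$,
\begin{equation}\label{close}
\PP\big(\|\bQ\ba-\chi\bQ'\ba/\|\ba\|_2\|_2<\varrho\bigm|\bW\big)\to1 .
\end{equation}
With probabilities taken over $(\bv,\chi)$ given $\bW$, define
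\[
\cE=\{\bQ:\PP(\bQ\ba\in\cH)>\alpha\},\qquad\cF=\{\bQ':\PP(\chi\bQ'\ba/\|\ba\|_2\in\cH^\varrho)\le\alpha/2\}.
\]
For $\bQ'\sim\mu$ the vector $\chi\bQ'\ba/\|\ba\|_2$ is standard Gaussian. Since $K\to\infty$, Markov's inequality gives $\mu(\cF)\ge1/2$. By \eqref{close}, the distance between $\cE$ and $\cF$ is at least $D$.

It remains to bound $\mu(\cE)$. Let $\sigma_0=\sqrt n-2\sqrt d$. If $\bG=\bQ\mathbf S$ and $\bG'=\bQ'\mathbf S'$ with symmetric $\mathbf S,\mathbf S'\succeq\sigma_0\bI$, then
\[
\langle\bG-\bG',\bQ-\bQ'\rangle=\tr\{(\mathbf S+\mathbf S')(\bI-\bQ^\top\bQ')\}\ge\sigma_0\|\bQ-\bQ'\|_F^2,
\]
because the symmetric part of $\bI-\bQ^\top\bQ'$ is positive semidefinite. So $\|\bG-\bG'\|_F\ge\sigma_0\|\bQ-\bQ'\|_F$. The two polar factors of a standard Gaussian matrix are independent, and $\mathbf S\succeq\sigma_0\bI$ with probability at least $1/2$. Thus $\cE$ and $\cF$ lift to sets of Gaussian measure at least $\mu(\cE)/2$ and $1/4$, at distance at least $\sigma_0D$. The Gaussian isoperimetric inequality gives
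\[
\mu(\cE)\le2\exp\{-(\sigma_0D-1)^2/2\}=\exp\{-(1+\eta/2-o(1))B\}.\qedhere
\]
\end{proof}

The next lemma uses the resolvent calculation for finite rank perturbations (Benaych-Georges and Nadakuditi, 2011). We need a form that allows spikes of arbitrary size.

\begin{lemma}[Spectral projections]\label{spec}
Let $d\to\infty$ with $d=o(n)$. Let $\bG$ be standard Gaussian with $n-O(1)$ rows and $d$ columns, and put $\bXi=(\bG^\top\bG-n\bI)/\sqrt{nd}$. Let $\bV\in\mathbb R^{d\times r}$ with orthonormal columns and $b_1,\dots,b_r\ge0$ be nonrandom. Let $\bP_{\ge x}$ be the spectral projection of $\bXi+\bV\diag(b_k)\bV^\top$ onto $[x,\infty)$, and $\pi_x$ the semicircle mass of $[x,2]$. Fix $\eta\in(0,1)$ and $\Lambda\ge1$. The following hold with probability tending to one, uniformly in $\bV$ and the $b_k$.
\begin{enumerate}
\item[(i)] For some $x=x(\eta,\Lambda)<2$, $\rank\bP_{\ge x}=(\pi_x+o(1))d$ and
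\[
\bV^\top\bP_{\ge x}\bV\succeq(1-\eta)\pi_x\diag\big(\min\{\Lambda,(1-b_k)_+^{-2}\}\big).
\]
\item[(ii)] For some $x=x(\eta)>2$ and $c=c(\eta)>0$, $\rank\bP_{\ge x}\le r$ and
\[
\bV^\top\bP_{\ge x}\bV\succeq c\diag(1\{b_k>1+\eta\})-o(1)\bI .
\]
\item[(iii)] If all $b_k\le1$, then $\bP_{\ge x}=\mathbf 0$ for each fixed $x>2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spectral distribution of $\bXi$ tends to the semicircle law $\mu_{\rm sc}$ on $[-2,2]$ (Bai and Yin, 1988), and $\|\bXi\|_2\le2+o_P(1)$ by \eqref{gauss}. Interlacing gives the claims on ranks. Let $\mathfrak s(\zeta)=\int(\zeta-y)^{-1}\mu_{\rm sc}(dy)$, which satisfies $\mathfrak s+1/\mathfrak s=\zeta$. By orthogonal invariance, $\mathbf R(\zeta)=\bV^\top(\zeta\bI-\bXi)^{-1}\bV\to\mathfrak s(\zeta)\bI$ in probability for $\zeta\notin[-2,2]$. Since $\mathfrak s(x)<1$ for $x>2$, this proves (iii).

For the rest, it suffices to consider subsequences along which each $b_k$ converges in $[0,\infty]$. For $\operatorname{Im}\zeta>0$,
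\[
\bV^\top\{\zeta\bI-\bXi-\bV\diag(b_k)\bV^\top\}^{-1}\bV=\{\mathbf R(\zeta)^{-1}-\diag(b_k)\}^{-1}=\diag\{(1/\mathfrak s(\zeta)-b_k)^{-1}\}+o_P(1).
\]
The last step holds uniformly in the $b_k$ because $\operatorname{Im}(1/\mathfrak s)>0$. The function $(1/\mathfrak s-b)^{-1}$ is the Stieltjes transform of the probability measure
\[
\mu_b(dy)=\frac{\mu_{\rm sc}(dy)}{1-by+b^2}+1\{b>1\}(1-b^{-2})\,\delta_{b+1/b}(dy),
\]
and we set $\mu_\infty=0$. The perturbed spectrum lies above $-2-o_P(1)$. Hence, for $x$ that is not an atom of the limiting measures, $\bV^\top\bP_{\ge x}\bV$ converges to the diagonal matrix with entries $w_x(b)=1-\mu_b((-\infty,x))$, evaluated at the limits of the $b_k$.

For (i), put $b_0=1+\Lambda^{-1/2}$. If $b\le b_0$, then $w_x(b)\ge\pi_x/\{(1-b)^2+b(2-x)\}$. If $b>b_0$, then $w_x(b)\ge1-b_0^{-2}$. As $\pi_x\to0$ when $x\uparrow2$, some $x<2$ satisfies $w_x(b)\ge(1-\eta/2)\pi_x\min\{\Lambda,(1-b)_+^{-2}\}$ for all $b\in[0,\infty]$.

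For (ii), take $2<x<x_1=(1+\eta)+(1+\eta)^{-1}$. Choose $x'\in(x,x_1)$ avoiding the atoms. Then $\bP_{\ge x}\succeq\bP_{\ge x'}$, and $w_{x'}(b)\ge1-(1+\eta)^{-2}$ for $b\ge1+\eta$.
\end{proof}

The last lemma is rejection sampling with shared randomness, as in Harsha et al.\ (2010).

\begin{lemma}[Delivering a noisy copy]\label{channel}
Suppose that one side holds a vector $\ba$ with $\|\ba\|_2^2/2\le B_0$. With $B_0+2\sqrt{2B_0\log n}+n+1$ nats, it can give the other side a vector whose law is within total variation distance $O(n^{-2})$ of $N(\ba,\bI)$.
\end{lemma}

\begin{proof}
Let $\ell$ be the density of $N(\ba,\bI)$ with respect to $\gamma$, and put $B_1=B_0+2\sqrt{2B_0\log n}$. The sender scans a shared list of $\lfloor e^{B_1+n}\rfloor$ independent standard Gaussian vectors. It accepts each with probability $\min\{1,e^{-B_1}\ell\}$ and sends the first accepted index. Under $N(\ba,\bI)$, $\log\ell$ is $N(\|\ba\|_2^2/2,\|\ba\|_2^2)$ and exceeds $B_1$ with probability at most $n^{-2}$. So the accepted vector, whose density is proportional to $\min\{\ell,e^{B_1}\}$, has the required law. Each trial succeeds with probability at least $e^{-B_1}/2$, so all trials fail with probability $o(n^{-2})$.
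\end{proof}

\end{document}
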